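# Short Proofs for Distributed Prescribed-Time Convex Optimization of High-Order Nonlinear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives shorter proofs of the theorems of Zuo, Zhu, Wang, Chen and Song on distributed prescribed-time convex optimization (DPTCO). The graph is undirected and connected, the local costs are strongly convex with Lipschitz gradients, and the time-varying gains obey the original growth conditions. The two criteria for cascaded systems are reduced to one sign test on a scalar function. For chain-integrator agents with bounded matched disturbances, one scaling yields global convergence and bounded inputs together. For strict-feedback agents with an unknown constant parameter, one weighted sum of squares replaces the recursive Lyapunov analysis. The last result is semiglobal, as in the original proof, but it needs only differentiable, locally Lipschitz nonlinearities that vanish at the origin.

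## I. Introduction

In distributed convex optimization, the members of a multi-agent system (MAS) minimize a sum of private costs by exchanging information with their neighbors [1]. For strongly convex costs, the proportional-integral algorithm of Kia, Cortés and Martínez converges exponentially [2]. DPTCO asks for more: the outputs must reach the minimizer at a deadline chosen in advance, with bounded states and inputs.

Such deadlines are usually enforced by gains that diverge at the terminal time, and the closed loop is analyzed by scaling the state [3] or time [4]. Interconnections of prescribed-time systems are studied in [5]. Dynamic surface control [6] is used in [7] to obtain a semiglobal prescribed-time design for strict-feedback systems. Prescribed-time optimization is treated by zero-gradient-sum methods in [8] and, for Euler–Lagrange agents, by a small-gain method in [9]. See [10] for a recent survey of prescribed-time control.

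The subject of this paper is the work of Zuo, Zhu, Wang, Chen and Song [11]. Its central result is a criterion under which a cascade of a trajectory generator and local tracking controllers solves the DPTCO problem (Theorems 3.1 and 3.2 there). Its Theorems 4.1, 5.1 and 6.1 supply the generator and the controllers for two classes of high-order agents. We know of no other proof of these results. We prove all five under the same numbers, without using any lemma of [11]. There are three simplifications.

First, the two criteria have a common proof. It checks the sign of a derivative above a fixed level, so the convolution integrals estimated in [11] do not arise.

Second, for chain integrators we scale the errors by exactly the powers of the gain that occur in the control input. Boundedness of the scaled errors then gives convergence and a bounded input at once. This removes the two lemmas and the proposition used in [11], as well as the verification of the cascade criterion.

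Third, for strict-feedback agents we give each tracking error and its filter error the same gain, and charge every cross term to its variable of larger index. One differential inequality then replaces the backstepping estimates. It needs no global bounds on the nonlinearities and covers any given bounded set of initial states.

The ingredients are known. The sign test is the textbook argument for invariant sublevel sets [12, Sec. 4.8]. Scaling by powers of the gain appears in [3], [9] and [11, Sec. VI]. Choosing weights and gains successively is the idea of semiglobal backstepping [13], and is also close to [6]. The controllers and the weighted function in Section III come from [11]. The Lyapunov function of the generator is that of [11], a variant of the one in [2, Theorem 6], and there we only remove a change of basis.

Section II states the problem. Section III proves the cascade criteria, and Section IV treats the generator. Sections V and VI deal with chain-integrator and strict-feedback MASs, and Section VII concludes. The theorems of Sections IV–VI are proved in the appendix.

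## II. Notations and Problem Formulation

### A. Notations

Fix an initial time $t_0$ and a horizon $T>0$. Let $\mathcal T_p=[t_0,t_0+T)$ and $\mu(t)=1/(T+t_0-t)$, so that $\dot\mu=\mu^2$. The class $\mathcal K_\infty^e$ consists of the continuous, strictly increasing, unbounded functions from $[0,\infty)$ to itself, and $\mathcal K_\infty$ consists of those that vanish at $0$. Norms are Euclidean. A matrix $A$ acts on stacked vectors as $A\otimes I_n$. The letter $C$ denotes a constant independent of time, which may change from line to line.

A *gain function* is a function $a(t)=\alpha_0(\mu(t))$ with $\alpha_0\in\mathcal K_\infty$ differentiable. Thus $a\ge a(t_0)>0$, $\dot a\ge0$ and $a\to\infty$. The conditions $\mathrm d\alpha_0/\mathrm ds\le ks^{-2}\alpha_0(s)^2$ of [11] are used only through their consequence $\dot a\le ka^2$. Once $a$ is fixed, we write $g'=\dot g/a$ and $\epsilon=\dot a/a^2$. Then, for any constant $L$,

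$$
(a^Lg)'=L\epsilon\,a^Lg+a^{L-1}\dot g. \tag{1}
$$

The weighted communication graph has $N\ge2$ nodes. Its Laplacian $\mathcal L=[\mathcal L_{ij}]$ has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$.

### B. Problem Formulation

Agent $i$ has the dynamics

$$
\dot x^i=g_x^i(x^i,y^i,u^i,d^i),\qquad \dot y^i=g_y^i(x^i,y^i,u^i,d^i), \tag{2}
$$

with output $y^i\in\mathbb R^n$, input $u^i$, and a disturbance $d^i(t)$ in a compact set $\mathbb D$. It also has a private cost $f^i:\mathbb R^n\to\mathbb R$.

**Assumption 2.1.** The graph is undirected and connected, so $\lambda_2>0$.

**Assumption 2.2.** Each $f^i$ is differentiable and $\rho_c$-strongly convex, and $\nabla f^i$ is $\varrho_c$-Lipschitz, where $\rho_c,\varrho_c>0$.

Both assumptions are in force throughout. The sum $\sum_if^i$ then has a unique minimizer $z^*$. The *DPTCO problem is solved* for an initial condition if the closed-loop solution exists on $\mathcal T_p$, the signals $x^i,y^i,u^i$ are bounded there, and

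$$
\lim_{t\to t_0+T}y^i(t)=z^*,\qquad i=1,\dots,N.
$$

Our proofs also bound the controller states and their derivatives.

The closed-loop equations are assumed to satisfy the Carathéodory conditions. All estimates are made on the maximal interval of existence of a solution, which equals $\mathcal T_p$ once the state is shown to be bounded. A signal *converges in prescribed time* if its norm is dominated by a nonincreasing function on $\mathcal T_p$ that tends to $0$.

**Lemma 2.1.** Let $W$ be locally absolutely continuous on $[t_1,t_2)$, and let $W(t_1)\le M<\bar M\le\infty$. If $\dot W\le0$ at almost every time at which $M<W<\bar M$, then $W\le M$ on $[t_1,t_2)$.

**Proof:** Otherwise, continuity gives $s<t$ with $W(s)=M$ and $M<W<\bar M$ on $(s,t]$. Integrating $\dot W$ over $[s,t]$ gives $W(t)\le M$, a contradiction. ∎

In particular, $W$ is bounded above if $\dot W\le0$ whenever $W$ exceeds some constant.

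## III. The Cascade Criteria

### A. Cascaded Error System

The controllers considered in [11] have the form

$$
\begin{gathered}
\dot\zeta^i=h_\zeta^i\Big(\zeta^i,\sum_j\mathcal L_{ij}\zeta^j,\mu\Big),\\
\dot\varsigma^i=h_\varsigma^i(\varsigma^i,\zeta^i,x^i,y^i,\mu),\qquad u^i=h_u^i(\varsigma^i,\zeta^i,x^i,y^i,\mu).
\end{gathered} \tag{3}
$$

Here $\varsigma^i$ is the state of the tracking controller. The generator state $\zeta^i=(\varpi^i,p^i)$ has an equilibrium at which $\varpi^i=z^*$ for all $i$. Let $e_r$ be the stacked deviation from this equilibrium, and let $e_s^i=(x^i,y^i-\varpi^i,\varsigma^i)$. The closed loop is then a cascade

$$
\dot e_r=\tilde h_\zeta(e_r,\mu),\qquad \dot e_s^i=g_c^i(e_s^i,e_r,d^i,\mu).
$$

Since $\|y^i-z^*\|\le\|e_s^i\|+\|e_r\|$, it suffices to show that both errors converge in prescribed time and that the inputs are bounded. We now drop the superscript $i$. Each local condition is imposed on every agent, with functions that may depend on the agent.

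### B. Prescribed-Time Stabilization of the Cascade

#### 1) Weighted Lyapunov function

In the following conditions, $\sigma_d\in\mathcal K_\infty^e$ and the other comparison functions belong to $\mathcal K_\infty$.

**C₁:** There is a $C^1$ function $V_r(e_r)$ with $\underline\alpha_r(\|e_r\|)\le V_r\le\bar\alpha_r(\|e_r\|)$ and $\dot V_r\le-\tilde\alpha_r(\mu)V_r$. Also, $\|\dot e_r\|\le\gamma_\zeta(\mu)\|e_r\|$.

**C₂:** There is a $C^1$ function $V_s(e_s)$ with $\underline\alpha_s(\|e_s\|)\le V_s\le\bar\alpha_s(\|e_s\|)$ and

$$
\dot V_s\le-\tilde\alpha_s(\mu)V_s+\tilde\sigma_d(\mu)\sigma_d(\|d\|)+\tilde\sigma_r(\mu)\sigma_r(\|e_r\|).
$$

**C₃:** $\max\{\|\dot\varsigma\|,\|u\|\}\le\gamma(\mu)\|(e_s,e_r)\|$.

The function $\gamma$ stands for the maximum of the two functions that bound $\dot\varsigma$ and $u$ in [11]. For $c>0$ and $s\ge1/T$, put

$$
\varrho_r(c,s)=\underline\alpha_r^{-1}\Big(c\exp\Big(-\int_{1/T}^s\tau^{-2}\tilde\alpha_r(\tau)\,\mathrm d\tau\Big)\Big).
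$$

**Theorem 3.1.** Let the closed loop (2), (3) satisfy C₁–C₃. Suppose that there is a differentiable $\sigma_s\in\mathcal K_\infty$ such that, for every $c>0$ and with $s$ ranging over $[1/T,\infty)$,

$$
\sup_s\,\big(\gamma_\zeta(s)+\gamma(s)\big)\varrho_r(c,s)<\infty, \tag{4}
$$

$$
\sup_s\,\frac{\sigma_s(s)}{\tilde\alpha_s(s)}\Big(\tilde\sigma_d(s)+\tilde\sigma_r(s)\,\sigma_r(\varrho_r(c,s))\Big)<\infty, \tag{5}
$$

$$
s^2\frac{\mathrm d\sigma_s}{\mathrm ds}\le\tfrac12\sigma_s(s)\tilde\alpha_s(s),\qquad
\sup_s\,\gamma(s)\,\underline\alpha_s^{-1}\big(c/\sigma_s(s)\big)<\infty. \tag{6}
$$

Then the DPTCO problem is solved for every initial condition.

**Proof:** By C₁ and $\dot\mu=\mu^2$, the function $V_r\exp\big(\int_{1/T}^{\mu}\tau^{-2}\tilde\alpha_r(\tau)\,\mathrm d\tau\big)$ is nonincreasing. Hence $\|e_r\|\le\varrho_r(c,\mu)$ for any $c>\bar\alpha_r(\|e_r(t_0)\|)$. By (4), $\gamma_\zeta(\mu)e_r$ and $\gamma(\mu)e_r$ are bounded. So $e_r$ converges in prescribed time and $\dot e_r$ is bounded.

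Let $W=\sigma_s(\mu)V_s$. Since $d$ is bounded, C₂, (5) and the first part of (6) give a constant $M>W(t_0)$ such that

$$
\dot W\le\tfrac12\tilde\alpha_s(\mu)(M-W).
$$

Lemma 2.1 gives $W\le M$.

Thus $\|e_s\|\le\underline\alpha_s^{-1}(M/\sigma_s(\mu))$, which decreases to $0$. By (6), $\gamma(\mu)e_s$ is bounded, so C₃ bounds $u$ and $\dot\varsigma$. ∎

#### 2) Transformed state

Let $\tilde e_s=h_s(e_s,\mu)$ be a differentiable transformation, and consider the following alternatives to C₂ and C₃.

**C₂′:** Condition C₂ holds with $\tilde e_s$ in place of $e_s$, and $e_s$ converges in prescribed time whenever $\tilde e_s$ is bounded.

**C₃′:** $\max\{\|\dot\varsigma\|,\|u\|\}\le\gamma_s(\sup_t\|\tilde e_s(t)\|)+\gamma(\mu)\|e_r\|$, where $\gamma_s\in\mathcal K_\infty^e$ and $\gamma\in\mathcal K_\infty$.

**Theorem 3.2.** Let the closed loop (2), (3) satisfy C₁, C₂′ and C₃′. Suppose that, for every $c>0$, (4) holds and (5) holds with $\sigma_s\equiv1$. Then the DPTCO problem is solved for every initial condition.

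**Proof:** The first two paragraphs of the preceding proof apply with $\sigma_s\equiv1$ and give $\|\tilde e_s\|\le\underline\alpha_s^{-1}(M)$. Then $e_s$ converges in prescribed time by C₂′, and $u,\dot\varsigma$ are bounded by C₃′. ∎

**Remark 3.1.** In [11], the integrals in $\varrho_r$ and in criterion DC₂ below start at $s=0$. We start them at $s=\mu(t_0)=1/T$. If the integral from $0$ converges, this only changes a constant factor. For the gains of Sections IV and V the change is necessary. Indeed, integrating $\alpha_0^{-2}\,\mathrm d\alpha_0/\mathrm ds\le ks^{-2}$ from $s$ to $\infty$ gives $\alpha_0(s)\ge s/k$, so $\tau^{-2}\alpha_0(\tau)$ is not integrable at $0$.

## IV. Prescribed-Time Optimum Seeking

The generator is the algorithm of [2] multiplied by a gain function $\alpha(\mu)$:

$$
\dot\varpi^i=-\alpha(\mu)\Big(\sum_j\mathcal L_{ij}\varpi^j+\nabla f^i(\varpi^i)+p^i\Big),\qquad
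\dot p^i=\alpha(\mu)\sum_j\mathcal L_{ij}\varpi^j. \tag{7}
$$

Let $e_\varpi$, $e_p$ and $g$ be the stacks of $\varpi^i-z^*$, $p^i+\nabla f^i(z^*)$ and $\nabla f^i(\varpi^i)-\nabla f^i(z^*)$, respectively. Then $e_r=(e_\varpi,e_p)$ obeys

$$
\dot e_\varpi=-\alpha(\mu)(\mathcal Le_\varpi+g+e_p),\qquad \dot e_p=\alpha(\mu)\mathcal Le_\varpi. \tag{8}
$$

The sum $\sum_ip^i$ is constant, and $\sum_i\nabla f^i(z^*)=0$. Hence, if $\sum_ip^i(t_0)=0$, then $e_p$ stays in the range of $\mathcal L$. Put $\kappa(t)=\exp\int_{t_0}^t\alpha(\mu(\tau))\,\mathrm d\tau$ and

$$
\begin{gathered}
b_1=\max\Big\{\frac1{\lambda_2},\frac{1+2\varrho_c^2}{2\rho_c}\Big\},\qquad
b_2=\frac{b_1}2\min\Big\{1,\frac1{\lambda_N}\Big\},\\
b_3=b_1\max\Big\{1,\frac1{\lambda_2}\Big\}+1,\qquad
b_4=\sqrt{(\lambda_N+\varrho_c)^2+\lambda_N^2+1},\qquad c^*=\frac1{4b_3}.
\end{gathered}
$$

**Theorem 4.1.** Suppose that $\sum_ip^i(t_0)=0$ and $\frac{\mathrm d}{\mathrm dt}\alpha(\mu)\le\frac{c^*}2\alpha(\mu)^2$. Then C₁ holds along (8) with

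$$
\underline\alpha_r(s)=b_2s^2,\qquad\bar\alpha_r(s)=b_3s^2,\qquad\tilde\alpha_r=2c^*\alpha,\qquad\gamma_\zeta=b_4\alpha.
$$

Moreover, $\kappa\to\infty$ as $t\to t_0+T$, and

$$
\|e_r\|\le C\|e_r(t_0)\|\kappa^{-c^*},\qquad\|\dot e_r\|\le C\|e_r(t_0)\|\kappa^{-c^*/2}. \tag{9}
$$

If a gain function $a$ and a number $k>0$ satisfy $k\dot a/a\le c^*\alpha(\mu)/2$, then

$$
a^k\|\dot\varpi^i\|\le C\|e_r(t_0)\|. \tag{10}
$$

The constants $C$ do not depend on the initial condition.

The proof is in the appendix. The generator enters the tracking estimates below only through (10).

**Remark 4.1.** The constants $b_1,b_2,b_3,c^*$ are those of [11], where $\max\{2\lambda_N+\varrho_c,1\}$ appears in place of $b_4$. Our constant is smaller when $\lambda_N\ge1$, which includes unit edge weights. For very small weights the printed constant fails: with $f^i(z)=\|z\|^2/2$ and $e_\varpi=e_p\neq0$, the ratio $\|\dot e_r\|/(\alpha(\mu)\|e_r\|)$ tends to $\sqrt2$ as the weights tend to $0$. No design criterion involves this constant.

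## V. Robust DPTCO for Chain-Integrator MASs

Consider agents of order $m\ge2$,

$$
\dot x_q=x_{q+1}\quad(1\le q<m),\qquad\dot x_m=u+\varphi(x,d),\qquad y=x_1, \tag{11}
$$

with $x_q\in\mathbb R^n$. Assume that $\|\varphi(x,d)\|\le H\psi(x)$ for $d\in\mathbb D$. The constant $H$ is unknown, and the known positive function $\psi$ is bounded on bounded sets. The tracking error is $e_s=(x_1-\varpi,x_2,\dots,x_m)$, where $\varpi$ is the agent's own estimate in (7).

Let $\Lambda$ be a Hurwitz companion matrix of order $m-1$, with ones on the superdiagonal and last row $(-k_1,\dots,-k_{m-1})$. Then $k_1>0$. Set $k_m=1$. Take positive definite $P,Q$ with $P(\Lambda\otimes I_n)+(\Lambda\otimes I_n)^\top P=-Q$, and let

$$
v_1=\frac{\lambda_{\min}(Q)}{\lambda_{\max}(P)},\qquad v_2=\frac{2m\lambda_{\max}(P)}{\lambda_{\min}(P)}.
$$

The design criteria of [11] concern a gain function $a=\alpha_x(\mu)$ and a weight $S$, written $\alpha_s(\mu)$ there.

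**DC₁:** $\dot a\le\dfrac{v_1}{2v_2}a^2$ and $a\le\dfrac{c^*}{v_1}\alpha(\mu)$.

**DC₂:** $S=S_0\,a^m\exp\big(\frac{v_1}2\int_{t_0}^ta(\tau)\,\mathrm d\tau\big)$ for a constant $S_0>0$.

Written out, the controller of [11] is, with any $v>0$,

$$
\begin{aligned}
\tilde s&=k_1^{-1}\sum_{q=1}^mk_qa^{1-q}x_q-\varpi,\qquad\tilde e_s=S\tilde s,\\
\pi&=\sum_{q=1}^{m-1}k_qa^{m-q}x_{q+1}-\frac{\dot a}a\sum_{q=2}^m(q-1)k_qa^{m-q}x_q,\\
u&=-(v+\psi(x)^2+1)\tilde e_s-\pi-k_1a^{m-1}\frac{\dot S}S\,\tilde s.
\end{aligned} \tag{12}
$$

**Theorem 5.1.** Under the hypotheses of Theorem 4.1 and criteria DC₁ and DC₂, the closed loop (7), (11), (12) solves the DPTCO problem for every initial condition with $\sum_ip^i(t_0)=0$. Moreover, $\|x_1-\varpi\|\le Ca^{-m}$ and $\|x_q\|\le Ca^{q-m-1}$ for $2\le q\le m$.

**Remark 5.1.** The proof, given in the appendix, uses DC₂ only to bound $a^m/S$ and $\dot S/(aS)$. The simpler choice $S=a^m$ therefore works too. The global bound on $\psi$ assumed in [11] is not needed.

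## VI. Adaptive DPTCO for Strict-Feedback MASs

Consider agents of order $m\ge2$,

$$
\dot x_1=x_2,\qquad\dot x_q=x_{q+1}+\theta\varphi_q(x_q)\quad(2\le q\le m),\qquad y=x_1, \tag{13}
$$

where $x_q\in\mathbb R^n$, $x_{m+1}=u$, and $\theta\in\mathbb R$ is an unknown constant.

**Assumption 6.1.** Each $\varphi_q$ is known, differentiable and locally Lipschitz, and $\varphi_q(0)=0$.

Fix $l>0$ and put $L_q=m+l+1-q$ for $1\le q\le m+1$. Let $a=\alpha_\xi(\mu)$ be a gain function that meets the following criterion.

**DC$_\xi$:** $\dot a\le a^2$ and $a\le c^*\alpha(\mu)/(2L_2)$.

The controller of [11] has the state $\varsigma=(\hat\theta,\xi_{2f},\dots,\xi_{mf})$. For $2\le q\le m$, it is given by

$$
\begin{gathered}
\tilde x_1=x_1-\varpi,\qquad\tilde x_q=x_q-\xi_{qf},\qquad\tilde\xi_q=\xi_{qf}-\xi_{q-1},\\
\xi_1=-c_1a\tilde x_1,\qquad\xi_q=-c_qa\tilde x_q-\upsilon_qa\tilde\xi_q-\hat\theta\varphi_q(x_q),\qquad u=\xi_m,\\
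\dot\xi_{qf}=-\upsilon_qa\tilde\xi_q,\qquad
\dot{\hat\theta}=\sum_{j=2}^ma^{2L_j}\tilde x_j^\top\varphi_j(x_j)-\sigma a\hat\theta.
\end{gathered} \tag{14}
$$

The tracking error is $e_s=(x_1-\varpi,x_2,\dots,x_m,\varsigma)$. Put $\omega_q=a^{L_q}\tilde x_q$, $\eta_q=a^{L_q}\tilde\xi_q$ and $\tilde\theta=\theta-\hat\theta$, and let

$$
\tilde e_s=(\omega_1,\dots,\omega_m,\eta_2,\dots,\eta_m,\tilde\theta),\qquad\Omega(h)=\{\tilde e_s:\|\tilde e_s\|\le h\}.
$$

**Theorem 6.1.** Consider (7), (13), (14) under the hypotheses of Theorem 4.1, Assumption 6.1 and DC$_\xi$. Fix any $\sigma>1$, $r>0$ and $h\ge2r+1$. There are positive constants $c_1,\dots,c_m$ such that, with $\upsilon_q=c_q$, the following hold whenever $|\theta|\le r$ and $\|e_r(t_0)\|\le r$.

1. The set $\Omega(h)$ is forward invariant.
2. If $\tilde e_s(t_0)\in\Omega(h)$ or $\|e_s(t_0)\|\le r$, then the solution exists on $\mathcal T_p$, $\|e_s\|\le C/a$, $\|u\|\le Ca^{-l}$, and $\dot\varsigma$ is bounded.

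Hence the DPTCO problem is solved when every agent starts as in item 2.

The proof is in the appendix.

**Remark 6.1.** The gains depend on $r$ and $h$, so the result is semiglobal. The same is true of the proof in [11], where the parameters depend on $\theta$ and $e_r(t_0)$ and the solution starts in $\Omega(h)$. That proof also takes $\sigma>3/2$ and uses global bounds on the nonlinearities [11, Remark 6.1]. The alternative $\|e_s(t_0)\|\le r$ is an addition. It is useful because $\tilde e_s(t_0)$ depends on $c_q$ and $\upsilon_q$, whereas $e_s(t_0)$ does not.

**Remark 6.2.** In [11], the bound on $\dot\xi_2$ is treated as independent of $\upsilon_3$. For $m\ge4$, however, $\dot\xi_2$ involves $\dot{\hat\theta}$, which involves $x_4=\tilde x_4+\tilde\xi_4+\xi_3$ and hence $\upsilon_3$. Our proof absorbs this term with $c_4$, which is chosen after $\upsilon_3$.

## VII. Conclusion

The DPTCO theorems of [11] follow from one decay estimate for the generator and a sign test applied to suitably scaled tracking errors. The result is global for chain-integrator agents and semiglobal for strict-feedback agents, and in both cases the assumptions on the nonlinearities are weaker than those used originally. We have not determined for which nonlinearities a single choice of gains in (14) works for all initial states.

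## References

[1] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, pp. 48–61, 2009.

[2] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, pp. 254–264, 2015. Theorem numbers refer to arXiv:1401.4432.

[3] Y. Song, Y. Wang, J. Holloway, and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, pp. 243–251, 2017.

[4] A. Shakouri and N. Assadian, "A framework for prescribed-time control design via time-scale transformation," arXiv:2112.08496, 2021.

[5] P. Krishnamurthy, F. Khorrami, and A. Tzes, "Prescribed-time stability properties of interconnected systems," arXiv:2405.00224, 2024.

[6] D. Swaroop, J. K. Hedrick, P. P. Yip, and J. C. Gerdes, "Dynamic surface control for a class of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 45, pp. 1893–1899, 2000.

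[7] G. Zuo and Y. Wang, "Adaptive prescribed finite time control for strict-feedback systems," *IEEE Trans. Autom. Control*, vol. 68, pp. 5729–5736, 2023.

[8] S. Zhou, Y. Wei, J. Cao, and Y. Liu, "Multi/single-stage structured zero-gradient-sum approach for prescribed-time optimization," arXiv:2310.18915, 2023.

[9] G. Zuo, M. Li, and L. Zhu, "Small-gain theorem based distributed prescribed-time convex optimization for networked Euler–Lagrange systems," arXiv:2407.19496, 2024.

[10] Ö. Bingöl, "From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures," arXiv:2610.11964, 2026.

[11] G. Zuo, L. Zhu, Y. Wang, Z. Chen, and Y. Song, "Achieving distributed convex optimization within prescribed time for high-order nonlinear multi-agent systems," arXiv:2407.11413, 2024.

[12] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

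[13] A. Teel and L. Praly, "Tools for semiglobal stabilization by partial state and output feedback," *SIAM J. Control Optim.*, vol. 33, pp. 1443–1488, 1995.

## Appendix

**Proof of Theorem 4.1:** Let $\mathcal L^+$ be the pseudoinverse of $\mathcal L$, and put

$$
V_r=\frac{b_1}2\big(\|e_\varpi\|^2+e_p^\top\mathcal L^+e_p\big)+\frac12\|e_\varpi+e_p\|^2.
$$

Since $e_p$ is in the range of $\mathcal L$, we have $b_2\|e_r\|^2\le V_r\le b_3\|e_r\|^2$ and $e_p^\top\mathcal L^+\mathcal L=e_p^\top$. By (8),

$$
\dot V_r/\alpha(\mu)=-b_1e_\varpi^\top\mathcal Le_\varpi-(b_1+1)e_\varpi^\top g-\|e_p\|^2-e_\varpi^\top e_p-e_p^\top g.
$$

Assumption 2.2 gives $e_\varpi^\top g\ge\rho_c\|e_\varpi\|^2$ and $|e_p^\top g|\le\varrho_c^2\|e_\varpi\|^2+\frac14\|e_p\|^2$. The range condition and $b_1\ge1/\lambda_2$ give

$$
|e_\varpi^\top e_p|\le\big(e_\varpi^\top\mathcal Le_\varpi/\lambda_2\big)^{1/2}\|e_p\|\le b_1e_\varpi^\top\mathcal Le_\varpi+\tfrac14\|e_p\|^2.
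$$

As $b_1\rho_c\ge\varrho_c^2+\frac12$, we obtain $\dot V_r\le-\frac12\alpha(\mu)\|e_r\|^2\le-2c^*\alpha(\mu)V_r$. Also, (8) and the Cauchy–Schwarz inequality give $\|\dot e_r\|\le b_4\alpha(\mu)\|e_r\|$. This proves C₁, and integration gives the first bound in (9).

If $k\dot a/a\le c^*\alpha(\mu)/2$, integration gives $a^k\le a(t_0)^k\kappa^{c^*/2}$. The case $a=\alpha(\mu)$, $k=1$ yields $\kappa\to\infty$ and the second bound in (9). The general case then yields (10). ∎

**Proof of Theorem 5.1:** By DC₁ and $v_2\ge2m$, we have $(m-1)\dot a/a\le v_1a/2\le c^*\alpha(\mu)/2$. So $a^{m-1}\dot\varpi$ is bounded by (10). Put

$$
X_1=a^m(x_1-\varpi),\qquad X_q=a^{m+1-q}x_q\quad(2\le q\le m),\qquad
\bar s=\sum_{q=1}^mk_qX_q=k_1a^m\tilde s.
$$

*Step 1: $\bar s$ is bounded.* Differentiating $\tilde s$ gives $k_1a^{m-1}\dot{\tilde s}=u+\varphi+\pi-k_1a^{m-1}\dot\varpi$. Substituting $u$ from (12), we get

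$$
\dot{\tilde e}_s=\frac S{k_1a^{m-1}}\Big(-(v+\psi^2+1)\tilde e_s+\varphi-k_1a^{m-1}\dot\varpi\Big).
$$

Here $\|\varphi-k_1a^{m-1}\dot\varpi\|\le C(1+\psi^2)$, so $\|\tilde e_s\|^2$ has negative derivative when $\|\tilde e_s\|>C$. By Lemma 2.1, $\tilde e_s$ is bounded. Since $S\ge S_0a^m$, so is $\bar s$.

*Step 2: every $X_q$ is bounded.* Let $X=(X_1,\dots,X_{m-1})$ and $D=\operatorname{diag}(m,m-1,\dots,2)$. By (1) and $X_m=\bar s-\sum_{q<m}k_qX_q$,

$$
X'=(\Lambda+\epsilon D)X+\Delta.
$$

The vector $\Delta$ is the sum of $-a^{m-1}\dot\varpi$ in the first block and $\bar s$ in the last block, so it is bounded. Let $U=X^\top PX$. Since $\|D\|=m$ and $0\le\epsilon\le v_1/(2v_2)$,

$$
U'\le-v_1U+\epsilon v_2U+C\sqrt U\le-\frac{v_1}2U+C\sqrt U.
$$

Lemma 2.1 bounds $X$, and hence $X_m$. This gives the stated rates. Together with (9), it shows that $x$ is bounded and $y\to z^*$.

*Step 3: $u$ is bounded.* In the scaled variables, (12) reads

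$$
u=-(v+\psi(x)^2+1)\tilde e_s-\sum_{q=1}^{m-1}k_qX_{q+1}+\epsilon\sum_{q=2}^m(q-1)k_qX_q-\Big(m\epsilon+\frac{v_1}2\Big)\bar s.
$$

Every term is bounded. ∎

**Proof of Theorem 6.1:** Criterion DC$_\xi$ gives $0\le\epsilon\le1$ and $L_2\dot a/a\le c^*\alpha(\mu)/2$. So $a^{L_2}\|\dot\varpi\|\le Cr$ by (10).

*Step 1: scaled equations.* Take $\upsilon_q=c_q$, and set $\varphi_1=0$ and $\eta_1=\omega_{m+1}=\eta_{m+1}=0$. Define

$$
Z_q=(\omega_q,\eta_q),\qquad s_q=\omega_q+\eta_q,\qquad Y_q=a^{L_{q+1}}\xi_q,\qquad\phi_q=a^{L_{q+1}}\varphi_q(x_q),
$$

and $X_q=a^{L_q}x_q$ for $2\le q\le m+1$. Let $J_q$ be the Jacobian of $\varphi_q$ at $x_q$. By (1), (13) and (14), for $1\le q\le m$,

$$
Y_q=-c_qs_q-\hat\theta\phi_q,\qquad X_{q+1}=s_{q+1}+Y_q, \tag{15}
$$

$$
\phi_q'=L_{q+1}\epsilon\phi_q+a^{-1}J_q(X_{q+1}+\theta\phi_q),\qquad
\hat\theta'=\sum_j\omega_j^\top\phi_j-\sigma\hat\theta. \tag{16}
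$$

Likewise, $Z_q'=-c_qZ_q+F_q$, where

$$
\begin{aligned}
F_1&=L_1\epsilon Z_1+\big(s_2-a^{L_2}\dot\varpi,\ 0\big),\\
F_q&=L_q\epsilon Z_q+\big(s_{q+1}+\tilde\theta\phi_q,\ L_q\epsilon Y_{q-1}-Y_{q-1}'\big),\qquad q\ge2.
\end{aligned} \tag{17}
$$

*Step 2: bounds that involve only earlier parameters.* For a vector of weights $\nu$, let

$$
V_\nu=\tilde\theta^2+\sum_{q=1}^m\nu_q\|Z_q\|^2.
$$

We shall choose weights $w_q\in(0,1]$ and the gains in the order $w_1,c_1,w_2,c_2,\dots,w_m,c_m$. Write $C_q$ for any constant that depends only on the data of the theorem and on the parameters *preceding* $c_q$ in this list. Such constants are uniform over $|\theta|\le r$ and $\|e_r(t_0)\|\le r$.

Consider a time at which $V_w\le2h^2$. Then $|\tilde\theta|+|\hat\theta|\le C_1$ and $\|Z_q\|\le C_q$. We claim that, for $1\le q\le m$,

$$
a\|\phi_q\|+\|J_q\|\le C_q,\qquad\|F_q\|\le C_q(1+|\hat\theta'|)+2\|Z_{q+1}\|. \tag{18}
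$$

For $q=1$, this follows from $\varphi_1=0$ and (17). Suppose that it holds for some $q<m$, and recall that $a\ge a(t_0)$. By (15), the vectors $Y_q$ and $X_{q+1}$, and hence $x_{q+1}$, have norm at most $C_{q+1}$. The function $\varphi_{q+1}$ vanishes at $0$ and is Lipschitz on bounded sets. Therefore $\|J_{q+1}\|\le C_{q+1}$ and $a\|\phi_{q+1}\|\le C_{q+1}\|X_{q+1}\|$, which gives the first bound for $q+1$.

Next, (16) gives $\|\phi_q'\|\le C_{q+1}$, and the induction hypothesis gives $\|Z_q'\|\le C_{q+1}(1+|\hat\theta'|)$. Thus

$$
\|Y_q'\|=\|c_qs_q'+\hat\theta'\phi_q+\hat\theta\phi_q'\|\le C_{q+1}(1+|\hat\theta'|).
$$

By (17), the second bound holds for $q+1$, and the claim is proved.

*Step 3: one differential inequality.* By (16) and (18), $|\hat\theta'|\le C_1+\sum_jC_j\|Z_j\|$. Hence

$$
\|Z_q\|\,\|F_q\|\le C_q\|Z_q\|+\sum_{j=1}^mC_qC_j\|Z_q\|\,\|Z_j\|.
$$

The $j$th summand is at most $C_k\|Z_k\|$ with $k=\max\{q,j\}$, because its other three factors are each at most $C_k$. For any weights $\nu_q\in[w_q,1]$, we have

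$$
V_\nu'=2\sigma\tilde\theta\hat\theta-2\tilde\theta\sum_q\omega_q^\top\phi_q+2\sum_q\nu_q\big(Z_q^\top F_q-c_q\|Z_q\|^2\big).
$$

Also, $2\tilde\theta\hat\theta\le\theta^2-\tilde\theta^2$ and $|\tilde\theta\,\omega_q^\top\phi_q|\le C_q\|Z_q\|$. So there are constants $B_q$ of type $C_q$, independent of $\nu$, such that

$$
V_\nu'\le\sigma(\theta^2-\tilde\theta^2)+\sum_q\big(B_q\|Z_q\|-2c_q\nu_q\|Z_q\|^2\big)\qquad\text{whenever }V_w\le2h^2. \tag{19}
$$

*Step 4: choice of the parameters.* By (14), $Z_q(t_0)$ is a continuous function of $e_s(t_0)$ that involves only the gains $c_1,\dots,c_{q-1}$. Once these are chosen, let $R_q\ge1$ bound $\|Z_q(t_0)\|$ on the set $\|e_s(t_0)\|\le r$. Then put

$$
w_q=\frac1{mR_q^2},\qquad c_q=\frac\sigma2+\frac{mB_q^2}{8\sigma w_q}.
$$

This is well defined, since $B_q$ depends only on parameters that precede $c_q$. Young's inequality gives $B_q\|Z_q\|\le\sigma/m+(2c_q-\sigma)w_q\|Z_q\|^2$. Since $w_q\le\nu_q$, $V_w\le V_\nu$ and $\theta^2+1\le h^2$, (19) yields

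$$
V_\nu'\le\sigma(h^2-V_\nu)\qquad\text{whenever }V_\nu\le2h^2.
$$

By Lemma 2.1 with $M=h^2$ and $\bar M=2h^2$, the set $\{V_\nu\le h^2\}$ is forward invariant. The choice $\nu=(1,\dots,1)$ proves item 1.

*Step 5: convergence.* Take $\nu=w$. If $\tilde e_s(t_0)\in\Omega(h)$, then $V_w(t_0)\le h^2$. If $\|e_s(t_0)\|\le r$, then $V_w(t_0)\le4r^2+1\le h^2$. In both cases $V_w\le h^2$ throughout, so $Z_q$, $a\phi_q$, $Y_q$ and $X_{q+1}$ are bounded by (15) and (18). Furthermore,

$$
(a\hat\theta)'=-(\sigma-\epsilon)\,a\hat\theta+\sum_q\omega_q^\top(a\phi_q),\qquad\sigma-\epsilon\ge\sigma-1>0.
$$

Lemma 2.1 applied to $(a\hat\theta)^2$ shows that $a\hat\theta$ is bounded.

Now $\tilde x_1=a^{-L_1}\omega_1$, and for $2\le q\le m$ we have $x_q=a^{-L_q}X_q$ and $\xi_{qf}=a^{-L_q}(X_q-\omega_q)$. Since $L_q>1$ for $q\le m$, it follows that $\|e_s\|\le C/a$. In particular, the solution exists on $\mathcal T_p$, and $y\to z^*$ by (9). The remaining assertions follow from

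$$
u=a^{-l}Y_m,\qquad\dot\xi_{qf}=-c_qa^{1-L_q}\eta_q,\qquad\dot{\hat\theta}=\sum_q\omega_q^\top(a\phi_q)-\sigma a\hat\theta.
$$

This proves item 2. ∎
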